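# Posterior contraction for the Vlasov–Fokker–Planck equation, with minimax rates for deconvolvable initial states

Claude

*Autonomous unpublished manuscript*

## Summary

We consider Gaussian process inference on the interaction potential $W$ of the Vlasov–Fokker–Planck equation on $\mathbb T^d\times\mathbb R^d$, from $N$ noisy values of the spatial density or of the phase-space density. The available contraction theorems are conditional on unproved analytical hypotheses and concern the forward quantities only. For bounded initial states of weighted Sobolev order $r>d/2$, we dispense with those hypotheses and obtain a strictly faster rate. For $r>d/2+3$ we find the best exponent valid on the whole Sobolev class.

When the initial spatial density is positive and its Fourier coefficients are of exact order $|k|^{-\zeta}$, $\zeta>d+3$, we prove two-sided Lipschitz estimates for the solution maps. These require matching regularity of the initial state and, for phase-space data, that it be a product. An $\alpha$-smooth potential, $\alpha>2+d/2$, is then recovered in $L^2$ at rate $N^{-\alpha/(2\alpha+2\zeta+1+d)}$ from the spatial density, and at rate $N^{-\alpha/(2\alpha+2\zeta+2/3+d)}$ from the phase-space density. Both rates are minimax, so for these initial states the two measurement schemes are not equally informative.

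## Introduction

Let $f=f_W(t,q,p)$, $t\in[0,T]$, $q\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $p\in\mathbb R^d$, solve

$$
\partial_tf+p\cdot\nabla_qf-E\cdot\nabla_pf=\gamma\nabla_p\cdot(pf+\beta^{-1}\nabla_pf),\qquad f(0)=\phi, \tag{VFP}
$$

where $E=\nabla_q(V+W*\rho)$ and $\rho=\rho_W=\int f\,dp$. The constants $\gamma,\beta,T>0$, the potential $V\in C^\infty(\mathbb T^d)$ and the probability density $\phi$ are known. The unknown $W$ lies in the space $\mathcal W$ of even, mean-zero functions in $C^2(\mathbb T^d)$. With $\lambda$ the uniform law on $[0,T]\times\mathbb T^d$, the data $D_N$ consist of $N$ independent observations of one of two kinds:

i. $Y_i=\rho_W(t_i,q_i)+\epsilon_i$, with $(t_i,q_i)\sim\lambda$;

ii. $Y_i=f_W(t_i,q_i,p_i)+\epsilon_i$, with $(t_i,q_i,p_i)\sim\lambda\otimes\nu$, where $\nu$ is a bounded, strictly positive probability density.

The errors are centred Gaussian and independent of the design, and we normalise their known variance to one.

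For the overdamped McKean–Vlasov equation, this programme was initiated by Nickl, Pavliotis and Ray [2], within the framework of [3]. They obtain forward rates and, for band-limited priors and deconvolvable initial states, polynomial rates for $W$, without matching lower bounds. Castre and Nickl [4] add gradient stability and sampling guarantees. For kinetic systems, parametric estimation from particle trajectories is treated in [5, 6].

The closest work is [1], which introduced models i. and ii. Write

$$
\delta_N(\kappa)=N^{-(\alpha+\kappa)/(2\alpha+2\kappa+d)},\qquad \varepsilon_N(\kappa)=N^{-\alpha/(2\alpha+2\kappa+d)},
$$

where $\alpha>2+d/2$ is the smoothness of the potential (denoted $\alpha+1$ in [1]). Let $H^r_s$ be the space with norm $\|\langle p\rangle^s\phi\|_{H^r(\mathbb T^d\times\mathbb R^d)}$, where $\langle p\rangle=(1+|p|^2)^{1/2}$ and $s>d/2$. For bounded $\phi\in H^r_s$, Theorems 2.5 and 2.6 of [1] give contraction for $\rho_W$ and $f_W$ at rate $\delta_N(r-1)$, provided that a regularity hypothesis and an entropy inequality hold. Theorem 2.5 below needs neither, and raises the index $\kappa$ as follows.

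| | model i. | model ii. |
|---|---|---|
| [1], conditional, $r>1$ | $r-1$ | $r-1$ |
| here, $r>d/2$ | $r+\frac d2-\frac12$ | $r+\frac d2-\frac12$ |
| here, $r>d/2+3$ | $r+\frac d2+\frac12$ | $r+\frac d2+\frac13$ |

The last row cannot be improved on the class $H^r_s$ (Remark 2). Section 3 solves the inverse problem left open in [1], for the deconvolvable initial states of Condition 2.1. Theorems 3.3 and 3.4 show that the minimax rate for $W$ is $\varepsilon_N(\zeta+\frac12)$ in model i. and, for product states, $\varepsilon_N(\zeta+\frac13)$ in model ii. Untruncated Gaussian priors attain these rates.

The fractions reflect two time scales. A perturbation at spatial frequency $k$ disappears from the spatial density after a time $|k|^{-1}$, by phase mixing. It survives in phase space, as an oscillation in $p$, until diffusion removes it at time $|k|^{-2/3}$.

These mechanisms are classical: see Kolmogorov's explicit solution [7], velocity averaging [8], hypoelliptic regularity [9], and the Fourier analysis of Landau damping with collisions in [10]. Norms that are summable over spatial frequencies are borrowed from [11]. The deconvolvability condition and the idea of exploiting short times come from [2]. The difference equation we use is a pseudo-linearisation, as in [4]. Sharp stability estimates are obtained here by giving each frequency its own time window.

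**Notation.** Frequencies $k,\ell,j$ range over $2\pi\mathbb Z^d$, and $u_k=\int ue^{-ik\cdot q}dq$. For sequences we set

$$
\|x\|_{\ell^z_\sigma}=\|\langle k\rangle^\sigma x_k\|_{\ell^z},\qquad \|x\|_{\mathfrak b^\sigma}=\sup_{J\ge0}\,(1+J)^\sigma\|x1_{|k|\ge J}\|_{\ell^2}.
$$

A dyadic decomposition gives $\mathfrak b^\sigma\subset\ell^\infty_\sigma\cap\ell^1_{\sigma'}$ for $\sigma'<\sigma-d/2$. For nonnegative sequences and $\sigma\ge0$,

$$
\begin{gathered}
(x*y)1_{|k|\ge J}\le(x1_{|k|\ge J/2})*y+x*(y1_{|k|\ge J/2}),\\
\|x*y\|_{\ell^2_{-\sigma}}\lesssim\|x\|_{\ell^1_\sigma}\|y\|_{\ell^2_{-\sigma}},
\end{gathered}\tag{Y}
$$

the latter by the inequalities of Peetre and Young. The spaces $\ell^1_\sigma$ ($\sigma\ge0$), $\mathfrak b^\sigma$ ($\sigma>d/2$) and $\ell^\infty_\sigma$ ($\sigma>d$) are therefore convolution algebras. Finally, $\mathcal W_M=\{W\in\mathcal W:\|W\|_{C^2}\le M\}$.

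## 1. Bayesian inverse problems with weighted forward regularity

We first adapt [3, Theorem 2.2.2] to Lipschitz estimates with general Fourier weights. Let $\mathcal G$ map $\mathcal W$ into the $L^2$ space of a design distribution, and put $d_{\mathcal G}(W,\tilde W)=\|\mathcal G(W)-\mathcal G(\tilde W)\|_{L^2}$. We write $P^N_W$ for the law of the corresponding regression data and $\ell_N$ for their log-likelihood.

### 1.1. Gaussian process priors

**Condition 1.1.** The base prior $\bar\Pi$ is a centred Gaussian Borel measure on $\mathcal W$, whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously into $H^\alpha(\mathbb T^d)$, with $\alpha>2+d/2$.

This covers the base priors of [1]. An example is the cosine Matérn series, for which $\mathcal H=H^\alpha\cap\mathcal W$; see [2, Example 1 and Remark 2]. Given $\kappa\ge0$, set

$$
K=N^{1/(2\alpha+2\kappa+d)},\qquad \Pi_N=\operatorname{Law}(K^{-d/2}\bar W),\quad\bar W\sim\bar\Pi. \tag{$\Pi_N$}
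$$

Thus $\delta_N=K^{-\alpha-\kappa}$, $\varepsilon_N=K^{-\alpha}$ and $N\delta_N^2=K^d$.

**Definition 1.2.** The map $\mathcal G$ is *forward regular with index* $\kappa_*>d/2$ if, for every $M$, it is uniformly bounded in $L^\infty$ on $\mathcal W_M$ and there is a positive sequence $\omega\in\mathfrak b^{\kappa_*-d/2}$ such that

$$
d_{\mathcal G}(W,\tilde W)\le\|W-\tilde W\|_\omega:=\big\|\omega_k(W_k-\tilde W_k)\big\|_{\ell^2},\qquad W,\tilde W\in\mathcal W_M.
$$

It is *stable with index* $\kappa$ if $\|W-\tilde W\|_{H^{-\kappa}}\le C_M\,d_{\mathcal G}(W,\tilde W)$ on every $\mathcal W_M$.

A forward regular map is continuous on the separable space $\mathcal W$. It thus has a jointly measurable version, and the posterior is well defined.

**Theorem 1.3 (posterior contraction).** *Assume Condition 1.1, let $\mathcal G$ be forward regular with index $\kappa_*$, and let $0\le\kappa\le\kappa_*$. For all $B,b>0$ there are $M,L$ such that, uniformly in $\|W_0\|_{\mathcal H}\le B$,*

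$$
P^N_{W_0}\Big\{\Pi_N\big(W\in\mathcal W_M:\ d_{\mathcal G}(W,W_0)\le L\delta_N\mid D_N\big)\le1-e^{-bN\delta_N^2}\Big\}\to0. \tag{PC}
$$

*If $\mathcal G$ is also stable with index $\kappa$, the condition $\|W-W_0\|_{L^2}\le L\varepsilon_N$ may be added to the event. The posterior mean then has $L^2$ error $O_P(\varepsilon_N)$, with the same uniformity.*

*Proof.* Let $\mathcal H_1$ be the unit ball of $\mathcal H$ and $\Phi$ the standard normal distribution function. We use four facts about Gaussian measures.

- If $\mathcal H_1$ has $\epsilon$-entropy $O(\epsilon^{-v})$, $v<2$, in a continuous norm, then $-\log\bar\Pi(\|\cdot\|\le\epsilon)=O(\epsilon^{-2v/(2-v)})$ [12].
- Borell's inequality states that $\bar\Pi(A+x\mathcal H_1)\ge\Phi(\Phi^{-1}(\bar\Pi(A))+x)$ for $x\ge0$ [13, Section 2.6].
- For symmetric $A$ and $h\in\mathcal H$, $\bar\Pi(h+A)\ge e^{-\|h\|_{\mathcal H}^2/2}\bar\Pi(A)$ [13, Section 2.6].
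- Closed symmetric convex sets are nonnegatively correlated [14].

*Step 1: entropy and small balls.* Let $\omega$ be a weight from Definition 1.2. For $\|\cdot\|_\omega$, the unit ball of $H^\alpha$ is an ellipsoid with semi-axes $\omega_k\langle k\rangle^{-\alpha}$. The squares of those with $|k|\ge J$ sum to $O(J^{d-2\alpha-2\kappa})$, and there are $O(J^d)$ others. The $n$-th largest semi-axis is therefore $O(n^{-(\alpha+\kappa)/d})$, so $\mathcal H_1$ has entropy $O(\epsilon^{-d/(\alpha+\kappa)})$. It follows that

$$
\Pi_N(\|W\|_\omega\le\delta_N)\ge e^{-C_\omega K^d}. \tag{SB}
$$

*Step 2: the normalising constant.* Choose $M_0$ with $B\mathcal H_1+\mathcal W_1\subset\mathcal W_{M_0}$, and use the weight belonging to $M_0$. Since $\Pi_N(\mathcal W_1)\to1$, (SB) and the last two facts give prior mass at least $e^{-CK^d}$ to

$$
\{W\in\mathcal W_{M_0}:d_{\mathcal G}(W,W_0)\le\delta_N\}.
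$$

The prior average of $\ell_N(W)-\ell_N(W_0)$ over this set has mean at least $-K^d/2$ and variance $O(K^d)$. By the inequalities of Jensen and Chebyshev, there is $A_0$, independent of $b$, such that with probability tending to one

$$
\int e^{\ell_N(W)-\ell_N(W_0)}\,d\Pi_N(W)\ge e^{-A_0K^d}. \tag{Ev}
$$

*Step 3: regularisation sets.* Let $\pi_K$ project onto the frequencies $|k|>K$. We have $\mathbb E|\bar W_k|^2=\sup_{h\in\mathcal H_1}|h_k|^2\lesssim\langle k\rangle^{-2\alpha}$. By Markov's inequality, the set

$$
A_N=\{W\in\mathcal W_1:\|\pi_KW\|_{L^2}\le C_0K^{-\alpha}\}
$$

has prior mass at least $1/2$ for large $C_0$ and $N$.

Put $A_1=A_0+b+1$. By Borell's inequality there is $M_1\ge B$ such that the complement of $A_N+M_1\mathcal H_1$ has mass at most $e^{-A_1K^d}$. For some $M$, every element of $A_N+M_1\mathcal H_1$, including $W_0$, satisfies

$$
\|W\|_{C^2}\le M,\qquad\|\pi_KW\|_{L^2}\le MK^{-\alpha}. \tag{T}
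$$

Now take the weight $\omega$ belonging to this $M$, and define

$$
\Theta_N=(A_N+M_1\mathcal H_1)\cap\big(\{\|\cdot\|_\omega\le\delta_N\}+M_2\mathcal H_1\big).
$$

By (SB) and Borell's inequality, $\Pi_N(\Theta_N^c)\le2e^{-A_1K^d}$ for large $M_2$. By Step 1, $\Theta_N$ is covered by $e^{CK^d}$ subsets of $d_{\mathcal G}$-diameter at most $4\delta_N$.

*Step 4: testing.* On $\mathcal W_M$ the regression functions are uniformly bounded, so the Hellinger distance is equivalent to $d_{\mathcal G}$. Given this covering bound, [15, Theorem 7.1] supplies, for large $L$, tests of $W_0$ against $\{W\in\Theta_N:d_{\mathcal G}(W,W_0)>L\delta_N\}$ with both error probabilities at most $e^{-A_1K^d}$.

Consider the posterior mass of the union of this alternative with $\Theta_N^c$. By Fubini's theorem, its expectation over the event where (Ev) holds and the test accepts is at most $3e^{(A_0-A_1)K^d}$. Markov's inequality gives (PC), with (T) included in the event. All constants depend on $W_0$ only through $B$.

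*Step 5: the parameter.* On that event, stability and (T) give

$$
\|W-W_0\|_{L^2}\lesssim K^\kappa\|W-W_0\|_{H^{-\kappa}}+K^{-\alpha}\lesssim\varepsilon_N.
$$

The posterior second moment of $\|W-W_0\|_{L^2}$ is $O_P(e^{A_0K^d})$, by (Ev) and Fubini's theorem. Taking $b>A_0$ and applying the Cauchy–Schwarz inequality on the complementary event proves the claim about the mean. ∎

## 2. Unconditional posterior contraction for the kinetic model

Fix $s>d/2$. From now on $\|\cdot\|$ is the norm of $\mathsf H=L^2(\mathbb R^d,\langle p\rangle^{2s}dp)\subset L^1$. For a function $v$ of $p$ we write

$$
[v]=\int v\,dp,\qquad\hat v(\eta)=\int e^{-i\eta\cdot p}v\,dp,\qquad\|v\|_{(k)}=\|\nabla_pv\|+\langle k\rangle^{1/3}\|v\|.
$$

For scalar or $\mathsf H$-valued functions of time, $|v|_z$ is the $L^z(0,T)$ norm and $|v|_{z,\Lambda}=|e^{-\Lambda t}v|_z$. If $v$ also depends on $q$, then $|v|_z$ denotes the sequence $(|v_k|_z)_k$. Implicit constants may depend on $M$ and on the fixed data of the model.

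### 2.1. Conditions on the initial state

**Condition 2.1.** We use the following nested hypotheses.

**(A)** $\phi$ is a bounded probability density and $(\|\phi_k\|)_k\in\mathfrak b^r$, with $r>d/2$.

**(B)** (A) holds with $r>d/2+3$, and $\sum_k\big(\langle k\rangle^2\|\nabla_p\phi_k\|+\langle k\rangle\|\nabla_p^2\phi_k\|\big)<\infty$.

**(C)** (B) holds with $s>d/2+1$, the marginal $\psi=[\phi]$ is strictly positive and, with $\zeta=r+d/2>d+3$,
$$
\|\phi_k\|\lesssim\langle k\rangle^{-\zeta}\lesssim|\psi_k|\qquad\text{for all }k.
$$

**(D)** (C) holds and $\phi(q,p)=\psi(q)\mu(p)$.

Every bounded probability density in $H^r_s$ satisfies (A) if $r>d/2$. By the Cauchy–Schwarz inequality it satisfies (B) if $r>d/2+3$. An example satisfying (D) is

$$
\phi(q,p)=\Big(1+c\sum_{k\ne0}\langle k\rangle^{-\zeta}e^{ik\cdot q}\Big)\mu(p), \tag{Ex}
$$

with $\zeta>d+3$, $c>0$ small and $\mu$ a Maxwellian.

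### 2.2. The force-free flow

When $E=0$, the $k$-th mode of (VFP) evolves under the strongly continuous semigroup

$$
\widehat{S_k(t)v}(\eta)=e^{-Q_t(k,\eta)}\,\hat v(\eta_t), \tag{S}
$$

where

$$
\tau_t=\frac{1-e^{-\gamma t}}\gamma,\qquad\eta_t=e^{-\gamma t}\eta+\tau_tk,\qquad Q_t(k,\eta)=\frac\gamma\beta\int_0^t|\eta_{t'}|^2dt'.
$$

Let $\mathcal D_kv(t)=\int_0^tS_k(t-t')v(t')\,dt'$, and let $\mathcal D$ act mode by mode. We understand (VFP) in the mild sense,

$$
f_k=S_k\phi_k+\mathcal D_k\nabla_p\cdot(Ef)_k. \tag{M}
$$

The following estimates are proved in the Appendix.

**Lemma 2.2 (linear estimates).** *Uniformly in $k$, $t\in(0,T]$, $\Lambda\ge0$, $z\in[1,\infty]$ and unit vectors $\xi$,*

$$
\|S_k(t)v\|+t^{1/2}\big(\|\nabla_pS_k(t)v\|+\|S_k(t)\nabla_pv\|\big)\lesssim e^{-c|k|^2t^3}\|v\|, \tag{S1}
$$

$$
\|\nabla_pS_k(t)v\|_{(k)}\lesssim\min\Big\{t^{-1/2}\|v\|_{(k)},\ \sum_{i=0}^2\langle k\rangle^{(2-i)/3}\|\nabla_p^iv\|\Big\}, \tag{S2}
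$$

$$
\Big(\int_{\mathbb R}|\hat v(y\xi)|^2dy\Big)^{1/2}+\langle k\rangle^{1/2}\big|[S_kv]\big|_2+\langle k\rangle^{5/6}\big|[S_kv]\big|_1\lesssim\|v\|. \tag{S3}
$$

*For time-dependent $v$,*

$$
|\mathcal D_kv|_{z,\Lambda}+|\nabla_p\mathcal D_kv|_{z,\Lambda}+|\mathcal D_k\nabla_pv|_{z,\Lambda}\lesssim\min\{\Lambda^{-1/2},\langle k\rangle^{-1/3}\}\,|v|_{z,\Lambda}, \tag{D1}
$$

$$
\langle k\rangle^{1/3}|\mathcal D_kv|_2+\langle k\rangle^{1/2}\big|[\mathcal D_kv]\big|_2+\langle k\rangle^{5/6}\big|[\mathcal D_kv]\big|_1\lesssim|v|_1, \tag{D2}
$$

$$
\langle k\rangle^{5/6}\|\mathcal D_kv\|_{L^2(dt\,dp)}+\langle k\rangle\big|[\mathcal D_kv]\big|_2\lesssim|v|_2+|\nabla_pv|_2. \tag{D3}
$$

*Moreover, $|\eta_t|e^{-Q_t(k,\eta)}\lesssim t^{-1/2}$ uniformly in $\eta$.*

### 2.3. Well-posedness and frequency envelopes

We need bounds on each Fourier mode that hold simultaneously for all $W\in\mathcal W_M$. With suprema over this ball, define

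$$
\begin{aligned}
\mathsf a_k&=\sup_W|f_k|_\infty,&\mathsf e_k&=\sup_W|E_k|_\infty,\\
\mathsf n_k&=\sup_W|(E\cdot\nabla_pf)_k|_1,\qquad&\mathsf m_k&=\sup_{W,t}\|\nabla_pf_k(t)\|_{(k)}.
\end{aligned}
$$

**Proposition 2.3 (well-posedness and envelopes).** *Under (A), for every $W\in\mathcal W$, equation (M) has a unique solution in $C([0,T];\ell^1(\mathsf H))$. Each $f(t)$ is a probability density bounded by $e^{\gamma dT}\|\phi\|_\infty$. Furthermore:*

i) *$\mathsf a\in\mathfrak b^r$, $\mathsf e\in\mathfrak b^{r+1}$ and $\mathsf n\in\mathfrak b^{r+1/3}$;*

ii) *under (B), $\mathsf m\in\ell^1_1$;*

iii) *under (C), $\mathsf a\in\ell^\infty_\zeta$, $\mathsf e\in\ell^\infty_{\zeta+1}$ and $\mathsf n\in\ell^\infty_{\zeta+1/3}$.*

*Proof. Step 1: local existence and positivity.* Since $|k|^2|W_k|\lesssim M$, we have $\|E\|_{\ell^1_1}\lesssim1+\|f\|_{\ell^1(\mathsf H)}$. By (S1), the contraction principle gives a unique real local solution, which continues while its $\ell^1(\mathsf H)$ norm stays bounded. Its field $E$ is continuous in time with values in $C^1$. Let

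$$
dq_t=p_t\,dt,\qquad dp_t=-\big(E(t,q_t)+\gamma p_t\big)dt+\sqrt{2\gamma/\beta}\,d\mathsf B_t,\qquad(q_0,p_0)\sim\phi,
$$

with $\mathsf B$ a Brownian motion, and set $\chi_k(t,\eta)=\mathbb Ee^{-ik\cdot q_t-i\eta\cdot p_t}$. Itô's formula, applied to $t'\mapsto\exp(-ik\cdot q_{t'}-i\eta_{t-t'}\cdot p_{t'}-Q_{t-t'})$, gives

$$
\chi_k(t,\eta)=e^{-Q_t}\hat\phi_k(\eta_t)+i\int_0^te^{-Q_{t-t'}}\sum_\ell\eta_{t-t'}\cdot E_\ell(t')\,\chi_{k-\ell}(t',\eta_{t-t'})\,dt'.
$$

By (M), $\hat f_k$ solves the same linear equation. By the last assertion of Lemma 2.2, the bounded function $\Delta(t)=\sup_{k,\eta}|\chi_k-\hat f_k|$ satisfies $\Delta(t)\lesssim\int_0^t(t-t')^{-1/2}\Delta(t')\,dt'$, and hence vanishes.

Thus $f(t)$ is the density of $(q_t,p_t)$. For each Brownian path the flow is a $C^1$ diffeomorphism with Jacobian $e^{-\gamma dt}$, which gives the $L^\infty$ bound.

*Step 2: global existence.* Since $\rho(t)$ is a probability density, $\|E(t)\|_{L^\infty}\lesssim1$. Plancherel's theorem, (S1) and the singular Grönwall lemma bound $\|f(t)\|_{\ell^2(\mathsf H)}$. Consequently,

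$$
\|E(t)\|_{\ell^1}\lesssim1+\|\nabla W\|_{L^2}\|\rho(t)\|_{L^2}\lesssim1.
$$

A second application of that lemma bounds $\|f(t)\|_{\ell^1(\mathsf H)}$, uniformly in $t\le T$ and $W\in\mathcal W_M$.

*Step 3: the envelopes $\mathsf a$ and $\mathsf e$.* Put $\bar{\mathsf a}_k=\mathsf a_k+\langle k\rangle^{-r-d}$. Then

$$
|E_k(t)|\le\varsigma_k\bar{\mathsf a}_k,\qquad\varsigma_k=|k|\big(\langle k\rangle^{r+d}|V_k|+C|W_k|\big),
$$

and $\varsigma$ is bounded in $\ell^2\cap\ell^\infty_1$ uniformly in $W$. In particular $\mathsf e_k\lesssim\langle k\rangle^{-1}\bar{\mathsf a}_k$, so it suffices to treat $\mathsf a$. By (D1),

$$
\mathsf a_k\lesssim\|\phi_k\|+\langle k\rangle^{-1/3}\sup_{W,t}\|(Ef)_k(t)\|. \tag{Bs}
$$

Step 2 and (Y) bound the supremum by $C\sup_{|\ell|\ge|k|/2}\bar{\mathsf a}_\ell$. Starting from $\mathsf a\in\ell^\infty$, each use of (Bs) gains $1/3$ in the decay exponent, until that of $\|\phi_k\|$ is reached. Hence $\mathsf a\in\ell^\infty_r\subset\ell^2$, and $\mathsf a\in\ell^\infty_\zeta$ under (C).

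The Cauchy–Schwarz inequality also gives $\|(Ef)_k\|^2\le\|\varsigma\|_{\ell^2}^2(\bar{\mathsf a}^2*\bar{\mathsf a}^2)_k$. Squaring (Bs) and summing over $|k|\ge J$, we obtain

$$
\|\mathsf a1_{|k|\ge J}\|_{\ell^2}\lesssim(1+J)^{-r}+(1+J)^{-1/3}\|\bar{\mathsf a}\|_{\ell^2}\|\bar{\mathsf a}1_{|k|\ge J/2}\|_{\ell^2}.
$$

Finitely many iterations yield $\mathsf a\in\mathfrak b^r$.

*Step 4: momentum derivatives.* Freeze $E$, and put $\mathcal Kv=\mathcal D\nabla_p\cdot(Ev)$ and $f^0_k=S_k\phi_k$. By (D1), for large $\Lambda$ the operator $\mathcal K$ is a contraction for the norm $\sum_k|v_k|_{\infty,\Lambda}$. Hence $f=\sum_{i\ge0}\mathcal K^if^0$. By (S1) and (D1),

$$
|\nabla_pf^0_k|_1\lesssim\langle k\rangle^{-1/3}\|\phi_k\|,\qquad|\nabla_p\mathcal Kv|_{1,\Lambda}\le C\Lambda^{-1/2}\,\mathsf e*|\nabla_pv|_{1,\Lambda}.
$$

For every $W\in\mathcal W_M$, therefore,

$$
|\nabla_pf|_{1,\Lambda}\le\mathsf b:=C\sum_{i\ge0}(C\Lambda^{-1/2}\mathsf e)^{*i}*\big(\langle k\rangle^{-1/3}\|\phi_k\|\big).
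$$

For large $\Lambda$ the series converges in the algebra $\mathfrak b^{r+1/3}$, and in $\ell^\infty_{\zeta+1/3}$ under (C). Since $\mathsf n\le e^{\Lambda T}\mathsf e*\mathsf b$, this completes i) and iii).

For ii), estimate the same expansion in the seminorms $\sup_te^{-\Lambda t}\|\nabla_pv_k(t)\|_{(k)}$. The term $f^0$ gives a sequence in $\ell^1_1$, by (B) and the second bound in (S2). We have $\|v\|_{(k)}\lesssim\langle\ell\rangle^{1/3}\|v\|_{(k-\ell)}$. By the first bound in (S2), each application of $\mathcal K$ thus costs a convolution with $C\Lambda^{-1/2}\langle\ell\rangle^{1/3}\mathsf e_\ell\in\ell^1_1$. The resulting majorant converges in $\ell^1_1$ for large $\Lambda$. ∎

Set $w=\bar{\mathsf a}+\mathsf n\in\mathfrak b^r$ and $\rho^0_k=[S_k\phi_k]$. Since $\rho_k=\rho^0_k+[\mathcal D_k(E\cdot\nabla_pf)_k]$, estimates (S3) and (D2) give

$$
|\rho_k|_\infty+\langle k\rangle^{1/2}|\rho_k|_2+\langle k\rangle^{5/6}|\rho_k|_1\lesssim w_k,\qquad|\rho_k-\rho_k^0|_1\lesssim\langle k\rangle^{-5/6}\mathsf n_k. \tag{Av}
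$$

In particular, $\rho_W$ is uniformly bounded on $\mathcal W_M$, because $w\in\ell^1$.

### 2.4. Forward regularity of the solution maps

Take $W,\tilde W\in\mathcal W_M$ with solutions $f,\tilde f$, and write

$$
h=\tilde W-W,\qquad g=\tilde f-f,\qquad x_k=w_k|h_k|.
$$

The distances of the two models are $d_\rho=\|[g]\|_{L^2(\lambda)}$ and $d_f=\|g\|_{L^2(\lambda\otimes\nu)}$.

**Lemma 2.4 (forward regularity).** *Under (A), $d_\rho+d_f\lesssim\|x\|_{\ell^2_{1/2}}$. Under (B),*

$$
d_\rho\lesssim\|x\|_{\ell^2_{-1/2}},\qquad d_f\lesssim\|x\|_{\ell^2_{-1/3}}. \tag{Reg}
$$

*Proof. Step 1: the difference equation.* Subtracting the two equations (M) gives

$$
g=\mathcal D\nabla_p\cdot G,\qquad G=Ff+\tilde Eg+(\nabla\tilde W*[g])f,\qquad F=\nabla h*\rho.
$$

By (Av),

$$
|F_k|_\infty\lesssim\langle k\rangle x_k,\qquad|F_k|_2\lesssim\langle k\rangle^{1/2}x_k,\qquad|F_k|_1\lesssim\langle k\rangle^{1/6}x_k. \tag{F}
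$$

The sequence $|k||\tilde W_k|$ is bounded, so (D1) implies

$$
|G|_{z,\Lambda}\le\mathsf a*|F|_z+C\Lambda^{-1/2}(\mathsf e+\mathsf a)*|G|_{z,\Lambda}.
$$

As $G=\tilde E\tilde f-Ef$, we already know that $|G|_z\in\ell^1$. For large $\Lambda$, (Y) allows us to absorb the last term:

$$
\big\||G|_z\big\|_{\ell^2_{-\sigma}}\lesssim\big\||F|_z\big\|_{\ell^2_{-\sigma}},\qquad0\le\sigma<r-d/2. \tag{G}
$$

The case $z=2$, $\sigma=0$, together with (D1) and (F), proves the first assertion.

*Step 2: the feedback is of lower order.* Assume (B), and write

$$
R=\nabla_p\cdot G=F\cdot\nabla_pf+R',\qquad R'=\tilde E\cdot\nabla_pg+(\nabla\tilde W*[g])\cdot\nabla_pf.
$$

Then $g=\mathcal DR$ and $|R|_1\le2\mathsf n\in\ell^1$. By (D1),

$$
|R'|_{1,\Lambda}\lesssim(\mathsf e+\mathsf m)*\big(\min\{\Lambda^{-1/2},\langle k\rangle^{-1/3}\}\,|R|_{1,\Lambda}\big).
$$

Also $|F\cdot\nabla_pf|_1\le\mathsf m*|F|_1$, and $\mathsf e+\mathsf m\in\ell^1_1$. Taking $\Lambda$ large and absorbing as before,

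$$
\big\||R|_1\big\|_{\ell^2_{-\sigma}}\lesssim\big\||F|_1\big\|_{\ell^2_{-\sigma}},\qquad0\le\sigma\le1. \tag{R}
$$

Taking $\Lambda=0$ instead, and using (R) and (F),

$$
\big\||R'|_1\big\|_{\ell^2_{-\sigma}}\lesssim\big\||R|_1\big\|_{\ell^2_{-\sigma-1/3}}\lesssim\|x\|_{\ell^2_{-\sigma-1/6}},\qquad0\le\sigma\le2/3. \tag{R$'$}
$$

*Step 3: conclusion.* Apply (D3) to $F\cdot\nabla_pf$ and (D2) to $R'$. Since $\mathsf m$ controls two momentum derivatives of $f$,

$$
\begin{aligned}
d_\rho&\lesssim\big\|\mathsf m*|F|_2\big\|_{\ell^2_{-1}}+\big\||R'|_1\big\|_{\ell^2_{-1/2}},\\
d_f&\lesssim\big\|\mathsf m*|F|_2\big\|_{\ell^2_{-5/6}}+\big\||R'|_1\big\|_{\ell^2_{-1/3}}.
\end{aligned}
$$

Now (Y), (F) and (R′) give (Reg). ∎

### 2.5. Posterior contraction theorem

**Theorem 2.5 (macroscopic and phase-space observations).** *Assume Condition 1.1. Under (A), let $\kappa_*=r+\frac d2-\frac12$. Under (B), let instead*

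$$
\kappa_*=r+\tfrac d2+\tfrac12\ \text{ in model i.},\qquad\kappa_*=r+\tfrac d2+\tfrac13\ \text{ in model ii.}
$$

*Use the prior $(\Pi_N)$ with $\kappa=\kappa_*$, or with any smaller $\kappa\ge0$. Then (PC) holds in the respective model. In particular, for $W_0\in\mathcal H$ and $L$ large, in $P^N_{W_0}$-probability,*

$$
\begin{aligned}
\Pi_N\big(\|\rho_W-\rho_{W_0}\|_{L^2(\lambda)}\le L\delta_N(\kappa)\mid D_N\big)&\to1\quad\text{in model i.},\\
\Pi_N\big(\|f_W-f_{W_0}\|_{L^2(\lambda\otimes\nu)}\le L\delta_N(\kappa)\mid D_N\big)&\to1\quad\text{in model ii.}
\end{aligned}
$$

*Proof.* Both maps are uniformly bounded on $\mathcal W_M$, by Proposition 2.3 and (Av). Lemma 2.4 supplies the weights $\omega_k=C\langle k\rangle^{-\vartheta}w_k$, with $\vartheta=-\frac12$, $\frac12$ or $\frac13$ respectively. Since $r+\vartheta>0$, a dyadic summation shows that $\omega\in\mathfrak b^{r+\vartheta}$. The maps are thus forward regular with index $r+d/2+\vartheta$, and Theorem 1.3 applies. ∎

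**Remark 1 (on the restriction $r>d/2$).** For $r<d/2$, the boundedness of $\rho_W$ assumed in [1, Assumption 2.2] can already fail at $t=0$. Take smooth nonnegative bumps $\chi_1,\chi_2$ of small support, equal to one near the origin, and a unit vector $\xi$. Set $\phi\propto\sum_{n\ge1}\chi_1(2^nq)\chi_2(p-n\xi)$. This density is bounded. It lies in $H^r_s$, since the $n$-th term has norm $O(n^s2^{n(r-d/2)})$. Its spatial marginal is unbounded.

## 3. Recovery of the interaction potential

We keep the notation of Section 2.4, assume (C), and put $u=h*\psi$. By Proposition 2.3 iii), $w_k\asymp|\psi_k|\asymp\langle k\rangle^{-\zeta}$. Consequently

$$
x_k\asymp|u_k|,\qquad\|u\|_{H^{-\sigma}}\asymp\|h\|_{H^{-\zeta-\sigma}}.
$$

We show that both inequalities in (Reg) can be reversed, the second under (D).

### 3.1. Stability for macroscopic observations

**Theorem 3.1.** *Under (C), uniformly in $W,\tilde W\in\mathcal W_M$,*

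$$
\|\rho_{\tilde W}-\rho_W\|_{L^2(\lambda)}\asymp\|\tilde W-W\|_{H^{-\zeta-1/2}}.
$$

*Proof.* By (Reg), only the lower bound is needed. We compare $[g]$ with $\frac{t^2}2\nabla\cdot(\psi\nabla u)$ on the window $t\le\theta/|k|$, for $k\neq0$. The number $0<\theta\le\min(1,T)$ will be chosen last, and implicit constants do not depend on it.

*Step 1: short-time behaviour of $\rho$.* By (S),

$$
[\mathcal D_k\nabla_p\cdot v](t)=i\int_0^te^{-Q_{t-t'}(k,0)}\,\tau_{t-t'}\,k\cdot\hat v(t',\tau_{t-t'}k)\,dt'. \tag{V}
$$

Since $s>d/2+1$, we have $|\hat v(\eta)-\hat v(0)|\lesssim|\eta|\,\|v\|$. Also $1-e^{-Q_t(k,0)}\le Q_t(k,0)^{1/2}\lesssim t|k|$. Finally, $\|\phi_k\|+(\mathsf e*\mathsf a)_k\lesssim\langle k\rangle^{-\zeta}$. Inserting these bounds into (M), by means of (S) and (V), gives

$$
|\rho_k(t)-\psi_k|\lesssim t\langle k\rangle^{1-\zeta}. \tag{ST}
$$

*Step 2: freezing the source.* Define the sequence

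$$
\mathsf y=\langle k\rangle^{1-\zeta}*\big(\langle k\rangle|u_k|\big)+(\mathsf e+\mathsf a)*|G|_\infty.
$$

Since $\zeta>d+3$, the sequences $\langle k\rangle^{1-\zeta}$, $\mathsf e$ and $\mathsf a$ lie in $\ell^1_{3/2}$. By (Y), (F) and (G),

$$
\|\mathsf y\|_{\ell^2_{-3/2}}\lesssim\|u\|_{H^{-1/2}}.
$$

We claim that, for $t\le\theta/|k|$ and $|\eta|\le\theta$,

$$
\big|\hat G_k(t,\eta)-(\psi\nabla u)_k\big|\lesssim\theta^{1/2}\mathsf y_k. \tag{Fr}
$$

There are three errors to estimate.

- By (S1), $\|g_j(t)\|\lesssim t^{1/2}|G_j|_\infty$. The terms of $G$ other than $Ff$ therefore contribute $O(\theta^{1/2}\mathsf y_k)$.
- Replacing $\eta$ by $0$ in the transform of $(Ff)_k$ costs $C\theta(\mathsf a*|F|_\infty)_k\lesssim\theta\mathsf y_k$.
- What remains is $\sum_{\ell+j=k}i\ell h_\ell\big(\rho_\ell(t)\rho_j(t)-\psi_\ell\psi_j\big)$. By (ST), the bracket is $O\big(t(\langle\ell\rangle+\langle j\rangle)\langle\ell\rangle^{-\zeta}\langle j\rangle^{-\zeta}\big)$. As $\langle\ell\rangle+\langle j\rangle\lesssim\langle k\rangle\langle j\rangle$, the sum is $O(\theta\mathsf y_k)$.

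This proves (Fr).

*Step 3: summation over the windows.* Apply (V) to $v=G_k$. We have $|(\psi\nabla u)_k|\lesssim\mathsf y_k$ and $\int_0^t\tau_{t'}dt'\asymp t^2$, and the exponential in (V) is $1+O(\theta)$. Hence, for $t\le\theta/|k|$,

$$
t^2|k\cdot(\psi\nabla u)_k|\lesssim\big|[g_k](t)\big|+\theta^{1/2}t^2|k|\,\mathsf y_k.
$$

Square, integrate over $0\le t\le\theta/|k|$, divide by $\theta^5$ and sum over $k\neq0$. This gives

$$
\|\nabla\cdot(\psi\nabla u)\|_{H^{-5/2}}^2\lesssim\theta^{-5}d_\rho^2+\theta\|u\|_{H^{-1/2}}^2.
$$

*Step 4: ellipticity.* The function $\psi$ is positive and of class $C^3$. By elliptic regularity, the inverse of $\nabla\cdot(\psi\nabla\,\cdot\,)$ on mean-zero functions is bounded from $L^2$ to $H^2$ and from $H^1$ to $H^3$. By interpolation it is bounded from $H^{1/2}$ to $H^{5/2}$. Since the operator is symmetric and $u$ has mean zero, duality yields

$$
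\|u\|_{H^{-1/2}}\lesssim\|\nabla\cdot(\psi\nabla u)\|_{H^{-5/2}}.
$$

Choosing $\theta$ small in Step 3, we obtain $\|u\|_{H^{-1/2}}\lesssim d_\rho$. ∎

### 3.2. Stability for phase-space observations

**Theorem 3.2.** *Under (D), uniformly in $W,\tilde W\in\mathcal W_M$,*

$$
\|f_{\tilde W}-f_W\|_{L^2(\lambda\otimes\nu)}\asymp\|\tilde W-W\|_{H^{-\zeta-1/3}}.
$$

*Proof.* Again only the lower bound is needed. We now work on the windows $I_k=[\,|k|^{-2/3},2|k|^{-2/3}]$, which lie in $[0,T]$ for large $|k|$.

*Step 1: reduction to a principal term.* Applying (S3) to $\mu$ and $\nabla\mu$ gives

$$
\sup_{|\xi|=1}\int_{\mathbb R}\langle y\rangle^2|\hat\mu(y\xi)|^2dy<\infty. \tag{Tr}
$$

Since $\rho^0_k(t)=\psi_ke^{-Q_t(k,0)}\hat\mu(\tau_tk)$, it follows that $|\rho^0_k|_1\lesssim\langle k\rangle^{-1}|\psi_k|$. Put $F^0=\nabla h*\rho^0$ and $g^0=\mathcal D(F^0\cdot\nabla_pf)$. By (Av) and $\mathsf n\in\ell^\infty_{\zeta+1/3}$,

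$$
|F_k-F^0_k|_1\lesssim\langle k\rangle^{-1/6}|u_k|,\qquad|F_k|_1\lesssim|u_k|.
$$

Now $g=\mathcal DR$ and $g-g^0=\mathcal D\big((F-F^0)\cdot\nabla_pf+R'\big)$. Hence (D2), (Y), (R) and (R′) imply

$$
\big\||g|_2\big\|_{\ell^2}\lesssim\|u\|_{H^{-1/3}},\qquad\big\||g-g^0|_2\big\|_{\ell^2}\lesssim\|u\|_{H^{-1/2}}. \tag{Pr}
$$

*Step 2: the high-frequency profile.* Write $g^0_k(t)=\sum_ju_{k-j}X_{k,j}(t)$, where, with $\ell=k-j$,

$$
X_{k,j}(t)=\int_0^tS_k(t-t')\big(i\ell\cdot\nabla_pf_j(t')\big)\,e^{-Q_{t'}(\ell,0)}\hat\mu(\tau_{t'}\ell)\,dt'.
$$

For unit vectors $\xi$ define

$$
Z_\xi(p)=i\,\xi\cdot\nabla\mu(p)\int_0^\infty e^{iy\xi\cdot p}\hat\mu(y\xi)\,dy.
$$

By (Tr) and the continuity of $\hat\mu$, the map $\xi\mapsto\hat\mu(\,\cdot\,\xi)$ is continuous into $L^1(\mathbb R)$. Thus $\xi\mapsto Z_\xi$ is continuous into $L^2(\mathbb R^d)$. Set

$$
\epsilon_{k,j}=\sup_{W\in\mathcal W_M}\sup_{t\in I_k}\Big\|e^{itk\cdot p}X_{k,j}(t)-e^{-\gamma|k|^2t^3/(3\beta)}\psi_jZ_{k/|k|}\Big\|_{L^2}.
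$$

By (S1) and (Tr), $\epsilon_{k,j}\lesssim\mathsf m_j+|\psi_j|$. We claim that $\epsilon_{k,j}\to0$ as $|k|\to\infty$, for each fixed $j$.

By compactness it suffices to argue along sequences of $k$, $t$ and $W$ for which $k/|k|\to\xi$ and $t|k|^{2/3}\to\theta\in[1,2]$. Substitute $y=\tau_{t'}|\ell|$ in the integral, so that $|\ell|\,dt'=e^{\gamma t'}dy$. The upper limit tends to infinity. For fixed $y$ we have $t'\to0$, $t'k\to y\xi$ and $Q_{t'}(\ell,0)\to0$. By (S1),

$$
\|\nabla_pf_j(t')-\nabla_pS_j(t')\phi_j\|\lesssim t'^{1/2}(\mathsf e*\mathsf m)_j.
$$

Together with (S), this shows that $\nabla_pf_j(t')\to\psi_j\nabla\mu$ in $L^2$, uniformly in $W$.

Next, the Fourier transform of $e^{itk\cdot p}S_k(t-t')v$ at $\eta$ is given by (S), evaluated at time $t-t'$ and at the point $\eta-tk$. Because $t^2|k|\to0$, we have, uniformly in $0\le t''\le t$,

$$
e^{-\gamma t''}(\eta-tk)+\tau_{t''}k=e^{-\gamma t''}\eta-(t-t'')k+o(1).
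$$

The argument of $\hat v$ therefore tends to $\eta-y\xi$, and $Q_{t-t'}(k,\eta-tk)\to\gamma\theta^3/(3\beta)$. Continuity of translations and dilations in $L^2$, and dominated convergence, give

$$
e^{itk\cdot p}S_k(t-t')v\longrightarrow e^{-\gamma\theta^3/(3\beta)}e^{iy\xi\cdot p}v\quad\text{in }L^2,\qquad\text{for every }v\in L^2.
$$

These operators are uniformly bounded on $L^2$, so the integrand of $e^{itk\cdot p}X_{k,j}(t)$ converges for each $y$ to that of $e^{-\gamma\theta^3/(3\beta)}\psi_jZ_\xi$. Its norm is at most $C\mathsf m_j|\hat\mu(y\ell/|\ell|)|$. This majorant is bounded and, by (Tr), has uniformly small tail integrals. The claim follows.

Since $\mathsf m+|\psi|\in\ell^1_{1/3}$, dominated convergence now gives

$$
\epsilon(J):=\sum_j\langle j\rangle^{1/3}\sup_{|k|\ge J}\epsilon_{k,j}\longrightarrow0\qquad(J\to\infty).
$$

*Step 3: the profile does not vanish.* Let $\mu_\xi$ be the density of $\xi\cdot p$ under $\mu$. By Fourier inversion, the real part of the integral in the definition of $Z_\xi$ is $\pi\mu_\xi(\xi\cdot p)$. Moreover $\mu=0$ almost everywhere on $\{p:\mu_\xi(\xi\cdot p)=0\}$.

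If $Z_\xi$ vanished, we would thus have $\xi\cdot\nabla(\mu^2)=2\mu\,\xi\cdot\nabla\mu=0$. This is impossible for the nonzero function $\mu^2\in W^{1,1}(\mathbb R^d)$. By continuity in $\xi$ and positivity of $\nu$,

$$
\min_{|\xi|=1}\|Z_\xi\|_{L^2(\nu)}>0.
$$

*Step 4: summation over the windows.* By Steps 2 and 3, for large $|k|$ and $t\in I_k$,

$$
|(\psi u)_k|\lesssim\|g^0_k(t)\|_{L^2(\nu)}+\sum_j\epsilon_{k,j}|u_{k-j}|.
$$

Square, integrate over $I_k$ and sum over $|k|\ge J$, using (Y) and (Pr). The frequencies $|k|<J$ of $\psi u$ are controlled by $C_J\|u\|_{H^{-1/2}}$. Since $1/\psi\in C^1$ is a multiplier of $H^{-1/3}$, we obtain

$$
\|u\|_{H^{-1/3}}\lesssim\|\psi u\|_{H^{-1/3}}\lesssim d_f+\epsilon(J)\|u\|_{H^{-1/3}}+C_J\|u\|_{H^{-1/2}}.
$$

Fix $J$ large enough to absorb the middle term. By Theorem 3.1,

$$
\|u\|_{H^{-1/3}}\lesssim d_f+d_\rho.
$$

*Step 5: removing $d_\rho$.* For $\delta>0$ and $v\in\mathsf H$, split $[v]$ according to whether $\nu\ge\delta$:

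$$
|[v]|\le\delta^{-1}\|v\|_{L^2(\nu)}+c_\delta\|v\|,\qquad c_\delta^2=\int_{\{\nu<\delta\}}\langle p\rangle^{-2s}dp.
$$

Here $c_\delta\to0$ as $\delta\to0$. By (Pr), $d_\rho\lesssim\delta^{-1}d_f+c_\delta\|u\|_{H^{-1/3}}$. Taking $\delta$ small gives $\|u\|_{H^{-1/3}}\lesssim d_f$. ∎

### 3.3. Minimax rates and the comparison of the two models

The next two theorems concern either of the settings

$$
\text{model i., (C), }\kappa=\zeta+\tfrac12;\qquad\text{model ii., (D), }\kappa=\zeta+\tfrac13. \tag{$\kappa$}
$$

**Theorem 3.3 (contraction for the potential).** *In either setting $(\kappa)$, assume Condition 1.1 and use the prior $(\Pi_N)$. For every $B>0$ there is $L$ such that*

$$
\Pi_N\big(\|W-W_0\|_{L^2}\le L\varepsilon_N(\kappa),\ d_{\mathcal G}(W,W_0)\le L\delta_N(\kappa)\mid D_N\big)\to1
$$

*in $P^N_{W_0}$-probability, uniformly in $\|W_0\|_{\mathcal H}\le B$. The posterior mean has $L^2$ error $O_P(\varepsilon_N(\kappa))$, uniformly on the same set.*

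*Proof.* Since $\zeta=r+d/2$, the map is forward regular with index $\kappa$, as shown in the proof of Theorem 2.5. It is stable with the same index by Theorem 3.1 or 3.2. Apply Theorem 1.3. ∎

**Theorem 3.4 (lower bounds).** *In either setting $(\kappa)$, let $\alpha>2+d/2$, $B>0$ and $\mathcal S=\{W\in\mathcal W:\|W\|_{H^\alpha}\le B\}$. There is $c>0$ such that, for large $N$,*

$$
\begin{gathered}
\inf_{\hat W}\sup_{W\in\mathcal S}P^N_W\big(\|\hat W-W\|_{L^2}\ge c\,\varepsilon_N(\kappa)\big)\ge\tfrac12,\\
\inf_{\hat{\mathcal G}}\sup_{W\in\mathcal S}P^N_W\big(\|\hat{\mathcal G}-\mathcal G(W)\|_{L^2}\ge c\,\delta_N(\kappa)\big)\ge\tfrac12,
\end{gathered}
$$

*where the infima are over all estimators. With the Matérn base prior, both rates in Theorem 3.3 are therefore minimax.*

*Proof.* Sobolev embedding gives $\mathcal S\subset\mathcal W_M$ for some $M$. Let $\Gamma$ contain one member of each pair $\pm k$ with $K\le|k|\le2K$, so that $\#\Gamma\asymp K^d$. For $\iota\in\{0,1\}^\Gamma$ put

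$$
W^\iota=c_0K^{-\alpha-d/2}\sum_{k\in\Gamma}\iota_k\cos(k\cdot q),
$$

which belongs to $\mathcal S$ for small $c_0$.

The Varshamov–Gilbert lemma [16, Lemma 2.9] provides at least $2^{\#\Gamma/8}$ indices at mutual Hamming distance at least $\#\Gamma/8$. The corresponding potentials are at mutual $L^2$ distance $\asymp c_0\varepsilon_N$. By Theorem 3.1 or 3.2, they are at mutual $d_{\mathcal G}$-distance $\asymp c_0\delta_N$.

The Kullback–Leibler divergence between two of the laws $P^N_{W^\iota}$ equals $\frac N2d_{\mathcal G}^2\lesssim c_0^2K^d$. For small $c_0$ this is at most one sixteenth of the logarithm of the number of hypotheses. Fano's inequality [16, Section 2.7] gives both bounds. ∎

**Remark 2 (on the sharpness of Theorem 2.5).** Let $r>d/2+3$. For every $\zeta>r+d/2$, the state (Ex) is bounded and lies in $H^r_s$. Its minimax forward rates are $\delta_N(\zeta+\frac12)$ and $\delta_N(\zeta+\frac13)$. Letting $\zeta$ decrease to $r+d/2$ shows that no estimator achieves, uniformly on $\mathcal S$ and for every bounded $\phi\in H^r_s$, a larger index than that of Theorem 2.5.

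**Remark 3 (on the two measurement models).** The experiments in [1, Sections 3.7–3.8] led to the suggestion that the two models are informationally equivalent. Under (D), they are not. To match the minimax accuracy for $W$ given by $N$ phase-space observations, the number of density observations must be of order

$$
N^{1+1/(6\alpha+6\zeta+3d+2)}.
$$

This does not contradict those computations. They use a single sample size and a trigonometric polynomial as initial density, whereas the gap is a high-frequency effect.

### 3.4. Summary and outlook

1. *The forward problem.* Contraction holds under (A) with no hypothesis on the solution map. Its exponent is optimal on $H^r_s$ for $r>d/2+3$. Optimality is not claimed for $d/2<r\le d/2+3$, and the range $r\le d/2$ is not covered.
2. *The inverse problem.* The degree of ill-posedness is exactly $\zeta+\frac12$ for density data under (C), and exactly $\zeta+\frac13$ for phase-space data under (D). We do not know whether Theorem 3.2 holds without the product structure.
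3. *The prior.* Its scaling uses $\alpha$ and the regularity of the known initial state. Adaptation to unknown $\alpha$ is not addressed.

## Appendix

We prove Lemma 2.2.

*Step 1: the kernel.* Completing the square in $\eta$ gives

$$
Q_t(k,\eta)=A_t|\eta+b_tk|^2+c_t|k|^2,\qquad A_t\asymp t,\quad0\le b_t\lesssim t,
$$

where, with $\tilde\tau_t=(e^{\gamma t}-1)/\gamma$,

$$
c_t=\frac\gamma\beta\min_{b\in\mathbb R}\int_0^te^{-2\gamma t'}(\tilde\tau_{t'}-b)^2dt'\gtrsim t^3,
$$

because $\tilde\tau$ has slope at least one. We repeatedly use

$$
t|k|\,e^{-c|k|^2t^3}\lesssim\min\{t^{-1/2},\langle k\rangle^{1/3}\}\,e^{-c|k|^2t^3/2}. \tag{E}
$$

Since $|\eta_t|\le|\eta+b_tk|+Ct|k|$, the bound on $|\eta_t|e^{-Q_t}$ follows.

In physical variables, $S_k(t)$ multiplies by $e^{-i\tau_tk\cdot p}$, applies the dilation $v\mapsto e^{\gamma dt}v(e^{\gamma t}\cdot)$, and convolves with

$$
e^{-c_t|k|^2}e^{-ib_tk\cdot p}(4\pi A_t)^{-d/2}e^{-|p|^2/(4A_t)}.
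$$

In $L^1(\langle p\rangle^sdp)$ this kernel has norm $O(e^{-c_t|k|^2})$, and its gradient has norm $O\big((t^{-1/2}+t|k|)e^{-c_t|k|^2}\big)$. The weighted Young inequality and (E) bound the first two terms of (S1).

Formula (S) also gives the commutation relation

$$
S_k(t)\nabla_pv=e^{-\gamma t}\nabla_pS_k(t)v+i\tau_tk\,S_k(t)v,
$$

which bounds the third term. Using this relation to move one derivative, or both, from $\nabla_p^2S_k(t)v$ onto $v$, and then applying (S1) and (E), gives (S2).

*Step 2: averages.* The function $y\mapsto\hat v(y\xi)$ is the Fourier transform of the marginal of $v$ along $\xi$. Plancherel's theorem and the Cauchy–Schwarz inequality on the hyperplanes orthogonal to $\xi$ bound its $L^2$ norm by $C\|v\|$, since $2s>d-1$.

Next, $|[S_k(t)v]|\le e^{-c|k|^2t^3}|\hat v(\tau_tk)|$. For $k\ne0$, the substitution $y=\tau_t|k|$ gives the $L^2$ bound in (S3), and the case $k=0$ is immediate. The $L^1$ bound follows by the Cauchy–Schwarz inequality, because

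$$
\big|e^{-c|k|^2t^3}\big|_2\lesssim\langle k\rangle^{-1/3}.
$$

*Step 3: Duhamel integrals.* Estimate (D1) follows from (S1), Young's inequality in time, and

$$
\int_0^Tt^{-1/2}e^{-\Lambda t-c|k|^2t^3}dt\lesssim\min\{\Lambda^{-1/2},\langle k\rangle^{-1/3}\}.
$$

Estimate (D2) follows from (S1), (S3) and Minkowski's inequality. It implies (D3) for $k=0$.

For $k\ne0$ we have $\eta_t=e^{-\gamma t}(\eta+\tilde\tau_tk)$, so $\int_0^T\langle\eta_t\rangle^{-2}dt\lesssim|k|^{-1}$ uniformly in $\eta$. By the Cauchy–Schwarz inequality,

$$
|\widehat{\mathcal D_kv}(t,\eta)|^2\lesssim|k|^{-1}\int_0^te^{-c|k|^2(t-t')^3}\langle\eta_{t-t'}\rangle^2\,|\hat v(t',\eta_{t-t'})|^2dt'.
$$

Integrating first in $\eta$ and then in $t$ gives the bound $C|k|^{-5/3}(|v|_2+|\nabla_pv|_2)^2$. Alternatively, set $\eta=0$ and integrate in $t$, applying the first bound in (S3) to $v(t')$ and $\nabla_pv(t')$. This gives $C|k|^{-2}(|v|_2+|\nabla_pv|_2)^2$. Together these prove (D3). ∎
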